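\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Lc}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{Zero-shot Denoising Against Unknown Sparse Transform Codes and Vector Quantizers:\\ Polynomial-time algorithms and a statistical query bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample bounds for compression-based denoising presuppose a good code for the clean signal. A zero-shot denoiser has only one noisy image. We show that efficient algorithms can compete with codes they never see, provided the image is large compared with its $K$-pixel patches.

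First, suppose the clean patches are approximated with distortion $\delta$ by $K^{1-\beta}$ out of polynomially many unknown unit-norm atoms, with bounded latent power. Under independent Gaussian or Poisson noise of known, bounded level, one convex program has mean squared error $\delta+O(K^{-\beta/4})$ for fixed $\beta>0$. It needs $K^{O(1/\beta)}$ pixels and polynomial time, and assumes neither incoherence nor a random model for the patches. Second, an exponent of order $1/\beta$ is necessary for statistical query algorithms, which otherwise cannot beat linear shrinkage in the worst case. Third, consider arbitrary codebooks with $2^R$ words, pixels in $[0,1]$, and Gaussian or Poisson noise with known variance scale $\nu\le1$. For fixed $\eps>0$ we attain expected error $(1+\eps)\delta+O(\nu(R+\log(K/\nu))/K)$ in polynomial time, once the image size exceeds a polynomial in $2^RK/\nu$.
\end{abstract}

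\section{Introduction}

\paragraph{Background and motivation}
Consider recovering an image $x\in\R^n$ from $y=x+z$, where the noise $z$ has independent centered entries. Suppose its patches, of $K$ pixels each, can be described by a lossy code with $R$ bits per patch and per-pixel distortion $\delta$. Zafari, Chen and Jalali \cite{ZCJ} analyzed the denoiser that selects the nearest codeword. Applied to a patch, their Theorems 1 and 3 bound its mean squared error, with high probability, by
\begin{equation}\label{eq:known}
\Big(\sqrt\delta+O\big(\sigma\sqrt{R/K}\big)\Big)^2
\qquad\text{and}\qquad
\delta+O\Big(\sqrt{R/(K\alpha)}\Big),
\end{equation}
for Gaussian noise of variance $\sigma^2$ and Poisson noise of intensity $\alpha$, respectively. Their practical algorithm, ZS-NCD, instead trains a neural code on the noisy image itself. They leave open the extension of the theory to that setting. Two obstacles stand in the way.
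\begin{enumerate}
\item Optimization: fitting a code is a non-convex problem, and a guarantee for its global minimizer does not give an efficient denoiser.
\item Size: a transform code can have $2^R$ far larger than $n$. Most codewords then never occur in the image, and a patch need not resemble any other patch.
\end{enumerate}

\paragraph{From known codes to unknown codes}
We ask whether the mere \emph{existence} of a good code is enough for efficient denoising. The image is arbitrary, and the competing code may be designed with full knowledge of the clean image.

For transform codes, we do not look for the code. We require the removed component $y-\hat x$ to have moments no larger than those of noise along every direction in patch space. This includes the unknown atoms of every decoder, and a semidefinite relaxation makes the requirement tractable. For unstructured codebooks, we learn a larger codebook by a form of non-local means with a trained similarity test.

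\paragraph{Paper contributions}
\begin{itemize}
\item \textbf{One convex program for all transform codes.} With $n\gg K^{t+1}$ pixels and a known bound on the noise moments, a program of degree $t$ satisfies an oracle inequality against every decoder that ends in a linear layer (Theorem~\ref{thm:convex}). For polynomially wide decoders with bounded latent power, the excess over $\delta$ vanishes at sparsity $K^{1-\beta}$ with $t=O(1/\beta)$.
\item \textbf{A lower bound with an exponent of the same order.} At that sparsity, statistical query algorithms need a budget of $K^{\Omega(1/\beta)}$ to improve on linear shrinkage under Gaussian noise (Theorem~\ref{thm:sq}).
\item \textbf{An approximation scheme for arbitrary codebooks.} For bounded images of size polynomial in $2^R$, $K$ and the inverse noise variance, we attain $(1+\eps)\delta$ plus a term linear in the rate, up to a logarithmic addition to $R$. This holds for both Gaussian and Poisson noise of known level (Theorem~\ref{thm:vq}).
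\end{itemize}
The algorithms are theoretical, and the exponents in Theorem~\ref{thm:vq} are very large. We do not analyze the gradient training of ZS-NCD.

\section{Related work}

\paragraph{Compression-based denoising}
Donoho \cite{Don}, Weissman and Ordentlich \cite{WO}, and Song, \"Ozg\"ur and Weissman \cite{SOW} describe the asymptotic behavior of ideal compressors applied to noisy data. The finite-sample bounds in \cite{ZCJ} concern a given code. These works do not address the cost of finding the code.

\paragraph{Dictionary learning}
Elad and Aharon \cite{EA} introduced denoising with a dictionary trained on the noisy patches. Polynomial-time recovery of a dictionary is known under distributional assumptions on the coefficients \cite{SWW,BKS}. Bhaskara and Tai \cite{BT} approximate an arbitrary observed matrix, allowing the sparsity and dictionary size to grow.

The closest precursor of Theorem~\ref{thm:convex} is the work of Hazan and Ma \cite{HM}. They encode a batch of samples without recovering the dictionary, by bounding the Rademacher complexity of a sum-of-squares relaxation of the factorization. Both this improper approach and a loss of the form $N^{O(1/t)}$ for $N$ atoms appear there. We constrain the residual instead. The resulting program does not depend on the dictionary size or sparsity, and it gives a denoising oracle inequality with leading constant one. Its ingredients are the moment certificates of \cite{BBH} and the projection argument of atomic norm denoising \cite{BTR}. Theorem~\ref{thm:sq} shows that a loss of this form is unavoidable for statistical queries. Its proof builds on the moment-matching method of \cite{DKS}.

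\paragraph{Learning mixtures from implicit moments}
Liu and Li \cite{LL} represent high-order moments by nested projections and use them to test pairs of samples. They cluster $N$ spherical Gaussians at separation $(\log N)^{1/2+c}$ in polynomial time. Diakonikolas and Kane \cite{DK} reach separation $O(\sqrt{\log N})$ when all distances are comparable. See also \cite{TH} on density estimation.

We use the nested projections and pair tests of \cite{LL}. In \cite{LL,DK} the clean vectors take $N$ values, which bounds every rank that occurs. An arbitrary image has no such bound. Diakonikolas, Iakovidis, Kane and Pittas \cite{DIKP} control the rank of a second moment by suppressing large vectors, and we do something analogous at every tensor order. For noiseless data, $(1+\eps)$ approximation of $k$-means with extra centers is known \cite{MMSW}. That guarantee does not help here, since $\eps$ times the noise energy can far exceed the clean distortion.

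\section{Denoising against unknown codes: Theoretical foundations}

\paragraph{Patches and transform codes}
Write $v_j\in\R^K$ for the $j$th square patch of an image $v$, and $\avg$ for the average over $j$. The patches are either all $n$ cyclic translates of a square or a partition of the image. In both cases $\avg\ip{v_j,v'_j}=\frac Kn\ip{v,v'}$, and at most a fraction $4K/n$ of ordered pairs of patches overlap. Unmarked norms are Euclidean or operator norms. We count real arithmetic operations and ignore numerical precision.

A \emph{transform code} consists of a matrix $W\in\R^{K\times N}$ with unit columns $w_i$, called atoms, and latent vectors $h_j\in\R^N$. Its distortion, sparsity and latent power are
\[
\delta=\tfrac1K\avg\|x_j-Wh_j\|^2,\qquad J=\avg\|h_j\|_0,\qquad P=\tfrac1K\avg\|h_j\|^2 .
\]
The latents may be produced in any way. In particular, they may be the last hidden activations of an autoencoder with a linear output layer.

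\paragraph{The convex denoiser}
Fix an even $t\ge2$. Assume that the entries of $z$ are independent and centered, and that for a known $\sigma$ each entry $\xi$ satisfies
\begin{equation}\label{eq:noise}
\E\xi^s\le\sigma^s(s-1)!!\qquad(s=2,4,\dots,2t).
\end{equation}
Their laws may otherwise be unknown and may depend on $x$. Gaussian noise satisfies \eqref{eq:noise}. By Bernstein's inequality, so does normalized Poisson noise, $y=\mathrm{Poisson}(\alpha x)/\alpha$ with $x\in[0,1]^n$, for $\sigma=O(\alpha^{-1/2}+\sqrt t/\alpha)$.

Let $\mathcal M_t$ be the set of fully symmetric tensors of order $t$ on $\R^K$ that, viewed as $K^{t/2}\times K^{t/2}$ matrices, are positive semidefinite with trace one. Define
\begin{equation}\label{eq:program}
\Psi_t(v)=\max_{M\in\mathcal M_t}\avg\ip{M,v_j^{\otimes t}},\qquad
\hat x=\argmin_{x'}\big\{\|x'\|:\ \Psi_t(y-x')\le(2\sigma\sqrt t)^t\big\}.
\end{equation}
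The function $\Psi_t$ is convex (Lemma~\ref{lem:noise}), and a semidefinite program gives its value and a subgradient. The ellipsoid method therefore solves \eqref{eq:program} in time polynomial in $n$ and $K^t$. For $t=2$ and disjoint patches, it is singular value soft-thresholding.

\paragraph{Theoretical analysis}
The first result compares $\hat x$ with every transform code for the clean image. Proofs are collected in Appendix~\ref{app}.

\begin{theorem}\label{thm:convex}
Let $x\in\R^n$ be arbitrary, and let the independent centered noise satisfy \eqref{eq:noise}. Put $t'=t/(t-1)$. With probability at least $1-K^{t+1}/n$, simultaneously for all transform codes of all widths,
\[
\frac1n\|\hat x-x\|^2\le\delta+\frac{8\sigma\sqrt t}{K}\sum_{i=1}^N\big(\avg|h_{j,i}|^{t'}\big)^{1/t'}.
\]
\end{theorem}

Thus the error is bounded by the global minimum of a distortion plus a cost for each latent channel, although no code is ever trained. For sparse latents the cost can be expressed as a rate.

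\begin{corollary}[Sparse latents]\label{cor}
On the same event, every transform code satisfies
\begin{equation}\label{eq:rate}
\frac1n\|\hat x-x\|^2\le\delta+8\sigma\sqrt{\frac{PR_t}{K}},\qquad R_t=tJ^{1-2/t}N^{2/t}.
\end{equation}
If $N\le K^a$, $J\le K^{1-\beta}$ with $0<\beta\le1$, and $t\ge4a/\beta$, this is at most $\delta+8\sigma\sqrt{tP}\,K^{-\beta/4}$.
\end{corollary}

At degree $t\approx2\ln(eN/J)$ we have $R_t=O(J\log(eN/J))$, the order of the cost of describing a support. Then \eqref{eq:rate} has the form of the second bound in \eqref{eq:known}. At constant degree, $R_t$ exceeds this cost by a small power of $N/J$.

We next show that such a loss is necessary in the statistical query model \cite{Kea}, which describes, for example, training from approximate gradients of a patchwise loss. Let $X$ be a random patch and $Y=X+Z$, with independent $Z\sim\Nc(0,I_K)$. A \emph{statistical query denoiser with budget $Q$} adaptively chooses at most $Q$ functions $f:\R^K\to[-1,1]$ and receives each $\E f(Y)$ within $1/Q$. It then outputs a measurable map $F:\R^K\to\R^K$. It may be randomized, and its computation is unrestricted.

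\begin{theorem}\label{thm:sq}
Let $K$ be large and let $q$ be an integer with $40\le q\le\ln K$. For every statistical query denoiser with budget $K^{q/40}$, there are a matrix $W$ with at most $K^4$ unit columns, a random patch $X=Wh$ with
\[
\|h\|_0\le K^{1-1/q},\qquad \E\|h\|^2=\E\|X\|^2=K,
\]
and valid answers to the queries, such that
\[
\tfrac1K\E\|F(Y)-X\|^2\ge\tfrac12-o(1).
\]
The $o(1)$ term, as $K\to\infty$, is uniform in $q$ and in the denoiser.
\end{theorem}

The rule $F(y)=y/2$ has error exactly $1/2$ on these sources. In contrast, on an image made of $K^{O(q)}$ independent such patches, Corollary~\ref{cor} gives error $O(\sqrt q\,K^{-1/(4q)})$ with high probability. The two exponents agree up to a constant factor.

The bound \eqref{eq:rate} depends on the latent power and on the square root of the rate. When the image is large compared with the codebook, both features can be removed. For disjoint patches, let
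\[
\delta_R(x)=\min_{|\mathcal C|\le2^R}\tfrac1K\avg\dist(x_j,\mathcal C)^2 .
\]

\begin{theorem}\label{thm:vq}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. Let $x\in[0,1]^n$ be divided into disjoint patches. Let the noise be Gaussian with variance $\nu$, or normalized Poisson with $\alpha=1/\nu$, where $\nu\in(0,1]$ is known. Given $R\ge1$, put $L=R+\log_2(K/\nu)$. If $n\ge2^{C_\eps L}$, a randomized algorithm computes from $y$, in time $2^{C_\eps L}n$, an estimate with
\[
\frac1n\E\|\hat x-x\|^2\le(1+\eps)\,\delta_R(x)+C_\eps\frac{\nu L}{K}.
\]
\end{theorem}

\begin{remark}
For $R\ge\log_2(K/\nu)$, this is an expectation form of the first bound in \eqref{eq:known}, with a code learned from the noisy image. For Poisson noise it also replaces $\sqrt{R/(K\alpha)}$ by $R/(K\alpha)$, at the price of the factor $1+\eps$. Any denoiser with $2^R$ possible outputs per patch, even one trained on $x$, has error at least $\delta_R(x)$.
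\end{remark}

\section{Zero-shot codebook learning}\label{sec:alg}

This section describes the algorithm of Theorem~\ref{thm:vq}. Take $\eps\le1/2$; it is rescaled at the end of the proof. Let $\mu$ be the empirical law of the clean patches. To \emph{draw} a patch is to select a uniform location and read the noisy patch there.

\paragraph{Splitting one exposure into views}
A noisy patch $y_j$ can be split into $T$ \emph{views} that are i.i.d.\ given the clean patch, with mean $x_j$ and covariance at most $T\nu I$ (see \cite{thin}). For Gaussian noise, use $y_j+g_i-\bar g$, where $g_1,\dots,g_T$ are i.i.d.\ $\Nc(0,T\nu I)$ with average $\bar g$. For Poisson noise, send each photon to a uniform view and multiply the counts by $T/\alpha$.

\paragraph{A similarity test}
The main subroutine has an integer degree $t$ and a radius $\rho$. Set
\[
\kappa=e^{-11}/12,\quad \gamma=(\kappa/144000)^2\eps^4,\quad m=12000t,\quad T=m+2t,\quad n_0=\lceil e^{60t}\rceil .
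\]
For a pair of drawn patches with clean values $X,X'$ and views $Y_i,Y_i'$, put
\[
D=\frac{X-X'}{\eps\rho},\qquad V_i=\frac{Y_i-Y'_i}{\eps\rho}+g'_i\quad(1\le i\le T),
\]
with fresh $g_i'\sim\Nc(0,\gamma I)$. The first $m$ of the $V_i$ are used for testing and the rest for training.

We will learn linear maps $\Gamma_s$ on $(\R^K)^{\otimes s}$ with orthonormal rows, of the form $\Gamma_0=1$ and $\Gamma_s=U_s(\Gamma_{s-1}\otimes I)$. They are applied to product tensors one factor at a time. Define
\[
p_s(v_1,\dots,v_{2s})=\ip{\Gamma_s(v_1\otimes\dots\otimes v_s),\ \Gamma_s(v_{s+1}\otimes\dots\otimes v_{2s})}.
\]
A pair \emph{passes level $s$} if $|p_s(V_{i_1},\dots,V_{i_{2s}})|\le e^{10t}\kappa^s$ for all $i_1<\dots<i_{2s}\le m$.

\paragraph{Proposing a codeword}
The subroutine \textsc{Propose}$(t,\rho)$ has two phases.
\begin{enumerate}
\item \emph{Learning.} For $s=1,\dots,t$, draw $n_0$ new pairs. For each pair that passes all earlier levels, form
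\[
f=\Gamma_{s-1}(V_{m+1}\otimes\dots\otimes V_{m+s-1})\otimes V_{m+s},
\]
and form $f'$ in the same way from $V_{m+t+1},\dots,V_{m+t+s}$. Let $\hat M_s=\frac1{2n_0}\sum(ff'^\top+f'f^\top)$. The rows of $U_s$ are the orthonormal eigenvectors of $\hat M_s$ with eigenvalue above $2e^{-8t}$. If there are more than $e^{19t}$ of them, return $0$.
\item \emph{Averaging.} Draw one anchor patch $X'$ and pair it with $n_0$ new patches $X$, reusing the anchor's views. Average $Y_T$ over the pairs that pass all $t$ levels, and return the result clipped to $[0,1]^K$. If no pair passes, return $0$.
\end{enumerate}
The first phase removes noise bias by multiplying independent views, as in Noise2Noise \cite{N2N}. The second is non-local means \cite{BCM} with learned weights.

\paragraph{Setting the degree and radius}
Let $t_0=\lceil A_\eps L\rceil$ for a sufficiently large constant $A_\eps$. Let $t_i=\lceil1+2\ln(1/\gamma)\rceil^it_0$ for $0\le i\le\gamma^{-2}$, and call the largest of these $t_*$. Use the radii $\rho_0(1+\eps)^l$, $l\ge0$, up to the first that is at least $\sqrt K$, where $\rho_0^2=25000t_*\nu/(\gamma\eps^2)$.

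A \emph{round} calls \textsc{Propose} once for every degree and radius. Run $\lceil e^{3t_*}\rceil$ rounds, and let $\Lc$ be the list of all outputs. Finally, replace each noisy patch by its nearest element of $\Lc$.

\section{Conclusions}
On sufficiently large images, the existence of a good sparse transform code or a small codebook suffices for polynomial-time zero-shot denoising. For sparse codes, the exponent in our algorithm has the order that statistical query algorithms require. It remains open whether, for well-conditioned dictionaries, an error linear in the rate can be reached in time polynomial in the decoder size. Guarantees for gradient training of neural codes are also open.

\begin{thebibliography}{99}\small
\bibitem{ZCJ} A. Zafari, X. Chen, S. Jalali. Zero-shot denoising via neural compression: Theoretical and algorithmic framework. arXiv:2506.12693, 2025.
\bibitem{Don} D. Donoho. The Kolmogorov sampler. Technical report, Stanford, 2002.
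\bibitem{WO} T. Weissman, E. Ordentlich. The empirical distribution of rate-constrained source codes. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{SOW} D. Song, A. \"Ozg\"ur, T. Weissman. The performance of compression-based denoisers. arXiv:2512.14539, 2025.
\bibitem{EA} M. Elad, M. Aharon. Image denoising via sparse and redundant representations over learned dictionaries. \emph{IEEE Trans. Image Process.}, 2006.
\bibitem{SWW} D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
\bibitem{BKS} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
\bibitem{BT} A. Bhaskara, W. M. Tai. Approximate guarantees for dictionary learning. COLT, 2019.
\bibitem{HM} E. Hazan, T. Ma. A non-generative framework and convex relaxations for unsupervised learning. NeurIPS, 2016.
\bibitem{BBH} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
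\bibitem{BTR} B. Bhaskar, G. Tang, B. Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
\bibitem{LL} A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem{DK} I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
\bibitem{TH} Do Ngoc Tuan, Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
\bibitem{DIKP} I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
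\bibitem{MMSW} K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. APPROX, 2016.
\bibitem{Kea} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{thin} A. Neufeld, A. Dharamshi, L. Gao, D. Witten. Data thinning for convolution-closed distributions. \emph{JMLR}, 2024.
\bibitem{N2N} J. Lehtinen et al. Noise2Noise: Learning image restoration without clean data. ICML, 2018.
\bibitem{BCM} A. Buades, B. Coll, J.-M. Morel. A non-local algorithm for image denoising. CVPR, 2005.
\bibitem{Tch} C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. AMS}, 2006.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}
Lemma~\ref{lem:noise} is used for Theorem~\ref{thm:convex}, Lemma~\ref{lem:hide} for Theorem~\ref{thm:sq}, and the others for Theorem~\ref{thm:vq}.

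\begin{lemma}\label{lem:noise}
The function $\Psi_t$ is convex, and $\avg\ip{u,v_j}^t\le\Psi_t(v)$ for every unit $u$. Under \eqref{eq:noise}, $\Psi_t(z)\le(2\sigma\sqrt t)^t$ with probability at least $1-K^{t+1}/n$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $K,q$ be as in Theorem~\ref{thm:sq}, and $b=\lceil3K^{1/q}\rceil$. There is a law $\pi$ on at most $(b+1)^q+2$ points of $\R^b$ that has the moments of $\Nc(0,I_b)$ up to degree $q$ and the following property. Let $d\ge K/(3b)$, and let $V$ be a uniformly random $d\times b$ matrix with orthonormal columns. Given $V$, let $Y_V$ satisfy $V^\top Y_V\sim\pi*\Nc(0,I_b)$ and have an independent $\Nc(0,2I)$ component orthogonal to the range of $V$. Then, for every $f:\R^d\to[-1,1]$ and standard Gaussian $g$,
\[
\E_V\big|\E[f(Y_V)\mid V]-\E f(\sqrt2g)\big|\le K^{-q/8}.
\]
\end{lemma}

\begin{lemma}\label{lem:sub}
Let $V_1,\dots,V_m$, $m=12000t$, be i.i.d.\ copies of $V=D+\xi+g$. Here $D$ is fixed, $\xi$ is centered with covariance at most $\gamma I$, and $g\sim\Nc(0,\gamma I)$ is independent of $\xi$. Let $p$ be a multilinear form in $2s\le2t$ vectors. With probability at least $1-e^{-62t}$, some $i_1<\dots<i_{2s}$ satisfy
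\[
p(V_{i_1},\dots,V_{i_{2s}})^2\ge12^{-2s}\,\E\, p(V_1,\dots,V_{2s})^2 .
\]
\end{lemma}

Call $S\subset[0,1]^K$ \emph{$(t,\rho)$-round about $c\in[0,1]^K$} if $S$ lies in the closed ball $B(c,\rho)$, $\mu(S)\ge e^{-t}$, and
\[
\mu\{x\in S:\ip{x-c,u}>\gamma\rho\}\le\gamma^{2t}\mu(S)\quad\text{for every unit }u.
\]

\begin{lemma}\label{lem:round}
If $c_0\in[0,1]^K$, $S_0\subset B(c_0,\rho)\cap[0,1]^K$ and $\mu(S_0)\ge e^{-t_0}$, then $S_0$ has a subset that is $(t_i,\rho)$-round about some point, for some $i\le\gamma^{-2}$.
\end{lemma}

\begin{lemma}\label{lem:nn}
Fix $x\in[0,1]^K$ and a finite $\Lc\subset[0,1]^K$. Under either noise model of Theorem~\ref{thm:vq}, the element $\hat x$ of $\Lc$ nearest to $x+z$ satisfies
\[
(1-\eps)\E\|\hat x-x\|^2\le\dist(x,\Lc)^2+4\nu\eps^{-1}\ln|\Lc| .
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:noise}}
\begin{proof}
For $M\in\mathcal M_t$ let $P_M(v)=\ip{M,v^{\otimes t}}$. By symmetry, its second derivative in direction $w$ is $t(t-1)a^\top Ma\ge0$, where $a=v^{\otimes(t/2-1)}\otimes w$. So $P_M$ and $\Psi_t$ are convex. The second claim holds because $u^{\otimes t}\in\mathcal M_t$.

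Let $z'$ be an independent copy of $z$. Jensen's inequality gives $\E P_M(z_j)\le\E P_M(z_j-z_j')$. On the right, only tuples in which every index occurs an even number of times contribute. By symmetry, the corresponding entries of $M$ are diagonal matrix entries, hence nonnegative. Comparing coordinate moments with those of $2\sigma g$, for standard Gaussian $g$, gives
\[
\E P_M(z_j)\le(2\sigma)^t\E P_M(g)=(2\sigma)^t(t-1)!!\le(2t)^{t/2}\sigma^t .
\]
The equality holds because each pairing in Wick's formula contributes $\tr M=1$.

Put $\Delta=\avg(z_j^{\otimes t}-\E z_j^{\otimes t})$. Disjoint patches are independent, and $(2t-1)!!\le t^t$, so
\[
\E\|\Delta\|_F^2\le\frac{4K}n\max_j\E\|z_j\|^{2t}\le\frac{4K^{t+1}}n\,t^t\sigma^{2t}.
\]
Thus $\|\Delta\|_F\le2t^{t/2}\sigma^t$ with the stated probability. Since $\|M\|_F\le1$, on this event $\Psi_t(z)\le(2^{t/2}+2)t^{t/2}\sigma^t\le(2\sigma\sqrt t)^t$.
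\end{proof}

\subsubsection{Proof of Lemma \ref{lem:hide}}
\begin{proof}
Let $H_{\mathbf i}$ be the orthonormal Hermite polynomials on $\R^b$. For $0<r<1$, the function $k_r=\sum_{\mathbf i}r^{|\mathbf i|}H_{\mathbf i}^2$ is finite by Mehler's formula and has Gaussian mean $(1-r)^{-b}$. The Richter--Tchakaloff theorem \cite{Tch} states that the integrals of $k$ integrable functions against a positive measure are reproduced by a positive measure on at most $k$ points. Apply it to $\Nc(0,I_b)$, with the at most $(b+1)^q$ monomials of degree at most $q$ and the functions $k_{1/2}$ and $k_{1/(2b)}$. This defines $\pi$.

Let $C\sim\pi$ and $Z\sim\Nc(0,I_b)$ be independent. Let $1+\ell$ be the density of $(C+Z)/\sqrt2$ relative to $\Nc(0,I_b)$; it is bounded. The degree-$l$ Hermite component of $\ell$, for $l\ge1$, has squared norm
\[
a_l=2^{-l}\sum_{|\mathbf i|=l}(\E H_{\mathbf i}(C))^2 .
\]
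This vanishes for $l\le q$. By Jensen's inequality,
\begin{equation}\label{eq:al}
\sum_la_l\le\E k_{1/2}(C)=2^b,\qquad\sum_la_lb^{-l}\le\E k_{1/(2b)}(C)\le2 .
\end{equation}

The relative density of $Y_V/\sqrt2$ is $1+\ell_V$, where $\ell_V(y)=\ell(V^\top y)$. Let $V'$ be an independent copy of $V$, and let $\chi=\ip{\ell_V,\ell_{V'}}$ in Gaussian $L^2$. The order-$l$ Hermite coefficient tensor of $\ell_V$ is $V^{\otimes l}$ applied to that of $\ell$. Hence
\[
|\chi|\le\sum_{l>q}a_l\|V^\top V'\|^l .
\]
Except with probability $2b^2\exp(-dK^{-2/3}/2)$, all entries of $V^\top V'$ are at most $K^{-1/3}$ in absolute value. Since $b\le4K^{1/40}$, we then have $b\|V^\top V'\|\le b^2K^{-1/3}\le K^{-1/4}$. By \eqref{eq:al} and $q\le\ln K$, for large $K$,
\[
\E\chi^2\le4K^{-(q+1)/2}+4^b\cdot2b^2e^{-K^{1/3}/(6b)}\le K^{-q/2}.
\]
Finally, with $\tilde f(y)=f(\sqrt2y)$,
\[
\E_V\ip{\tilde f,\ell_V}^2=\ip{\tilde f\otimes\tilde f,\ \E_V\,\ell_V\otimes\ell_V}\le(\E\chi^2)^{1/2}\le K^{-q/4}.\qedhere
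\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:sub}}
\begin{proof}
Let $Q$ be a positive semidefinite quadratic form. With probability at least $1/2$, $Q(\xi)\le2\gamma\tr Q$. In that case
\[
\E Q(V)\le Q(D)+2\gamma\tr Q\le2Q(D+\xi)+6\gamma\tr Q\le6\,\E[Q(V)\mid\xi].
\]
Given $\xi$, $Q(V)$ is a sum of squares of Gaussian variables, so its second moment is at most three times its squared mean. By Paley--Zygmund, it is at least half its conditional mean with probability at least $1/12$. Therefore
\begin{equation}\label{eq:pz}
\P\big(Q(V)\ge\E Q(V)/12\big)\ge1/24 .
\end{equation}

Now scan the views in order. Having selected $V_{i_1},\dots,V_{i_k}$, let $Q(v)$ be the mean of $p(V_{i_1},\dots,V_{i_k},v,\dots)^2$ over fresh copies of $V$ in the remaining arguments. Select the next view that satisfies the event in \eqref{eq:pz}. Each selection loses at most a factor $12$. The probability of making fewer than $2s$ selections is at most $\P(\mathrm{Bin}(m,1/24)<2t)\le e^{-500t/8}$.
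\end{proof}

\subsubsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
This is a perceptron-type argument. Suppose $\mu(S_i)\ge e^{-t_i}$ and $\|x-c_i\|^2\le(1-i\gamma^2)\rho^2$ on $S_i$. If $S_i$ is not $(t_i,\rho)$-round about $c_i$, some cap $S_{i+1}=\{x\in S_i:\ip{x-c_i,u}>\gamma\rho\}$ has mass at least $\gamma^{2t_i}e^{-t_i}\ge e^{-t_{i+1}}$. On this cap,
\[
\|x-c_i-\gamma\rho u\|^2\le\|x-c_i\|^2-\gamma^2\rho^2 .
\]
Let $c_{i+1}$ be $c_i+\gamma\rho u$ clipped to the cube. The hypotheses then hold for $i+1$. Squared distances are nonnegative, so the process stops with $i\le\gamma^{-2}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:nn}}
\begin{proof}
If $\|v\|_\infty\le1$ and $0<\lambda\le1/\nu$, both noise models give $\E e^{\lambda\ip{z,v}}\le e^{\lambda^2\nu\|v\|^2}$. For Poisson noise this follows from $e^a-1-a\le a^2$ on $[-1,1]$. Take $\lambda=\eps/(2\nu)$ and bound a maximum of exponentials by their sum to get
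\[
\E\max_{c\in\Lc}\big(2\ip{z,c-x}-\eps\|c-x\|^2\big)\le4\nu\eps^{-1}\ln|\Lc| .
\]
Let $c^*\in\Lc$ be nearest to $x$. As in \cite{ZCJ}, $\|\hat x-x\|^2\le\|c^*-x\|^2+2\ip{z,\hat x-x}-2\ip{z,c^*-x}$. Taking expectations proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
On the event of Lemma~\ref{lem:noise}, $x$ is feasible in \eqref{eq:program}. Since $\hat x$ is the point of least norm in a convex set containing $x$, we have $\ip{\hat x,x-\hat x}\ge0$. With $r=x-\hat x$, this says
\begin{equation}\label{eq:basic}
\avg\|r_j\|^2\le\avg\ip{x_j,r_j}.
\end{equation}
Also $r=(y-\hat x)-z$, and both $y-\hat x$ and $z$ satisfy the constraint on $\Psi_t$. Lemma~\ref{lem:noise} and Minkowski's inequality give $(\avg\ip{u,r_j}^t)^{1/t}\le4\sigma\sqrt t$ for every unit $u$. For any transform code, H\"older's inequality now yields
\begin{align*}
\avg\ip{x_j,r_j}&=\avg\ip{x_j-Wh_j,r_j}+\sum_i\avg h_{j,i}\ip{w_i,r_j}\\
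&\le\tfrac12K\delta+\tfrac12\avg\|r_j\|^2+4\sigma\sqrt t\sum_i\big(\avg|h_{j,i}|^{t'}\big)^{1/t'} .
\end{align*}
Combine this with \eqref{eq:basic} and $\avg\|r_j\|^2=K\|r\|^2/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Apply H\"older's inequality over the channels and then over the nonzero entries:
\[
\sum_i\big(\avg|h_{j,i}|^{t'}\big)^{1/t'}\le N^{1/t}\Big(\avg\sum_i|h_{j,i}|^{t'}\Big)^{1/t'}\le N^{1/t}J^{1/2-1/t}\sqrt{KP}.
\]
This gives \eqref{eq:rate}. Under the additional assumptions, $R_t\le tK^{1-\beta}K^{2a/t}\le tK^{1-\beta/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sq}}
\begin{proof}
\emph{The source.} Take $b$ and $\pi$ from Lemma~\ref{lem:hide}, and let $B=\lfloor K/(b+1)\rfloor\ge K/(3b)$. For an orthogonal matrix $U$, put
\[
X=U(C_1,\dots,C_B,G),
\]
where $C_i\sim\pi$ and $G\sim\Nc(0,I_{K-Bb})$ are independent. Note that $B\le K-Bb\le B+b$. As atoms, take the images under $U$ of the normalized nonzero support points in each block and of the last $K-Bb$ basis vectors. Since $(b+1)^q\le5^qK\le K^{2.7}$, there are at most $K^4$ atoms. Each patch uses at most $2B+b\le K^{1-1/q}$ of them. The atoms it uses are orthogonal, so $\|h\|=\|X\|$. By moment matching, $\|X\|^2$ has mean $K$ and variance $2K$.

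\emph{The queries.} Choose $U$ uniformly at random. Let $Y^{(i)}$ be the noisy patch when the first $i$ blocks have law $\pi$ and the others are standard Gaussian. Then $Y^{(0)}\sim\Nc(0,2I)$ and $Y^{(B)}$ has the law of $Y$.

To compare $Y^{(i-1)}$ with $Y^{(i)}$, condition on the first $(i-1)b$ columns of $U$. Their orthogonal complement $H$ has dimension at least $B$, and the next $b$ columns form a uniform frame $V$ in $H$. The components of the two vectors in $H^\perp$ have the same law and are independent of those in $H$. Average a query over this common component and apply Lemma~\ref{lem:hide} in $H$. Summing over $i$, every fixed query satisfies
\[
\E_U\big|\E[f(Y)\mid U]-\E f(Y^{(0)})\big|\le K^{1-q/8}.
\]

Answer each query by $\E f(Y^{(0)})$ whenever that is valid. Fix the algorithm's random seed, and consider the queries and the output $F_0$ produced when all answers have this form. They do not depend on $U$. By Markov's inequality and a union bound, all these answers are valid except with probability $K^{q/20}K^{1-q/8}\le K^{-2}$. So $F=F_0$ with probability at least $1-K^{-2}$.

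\emph{The error.} Averaged over $U$, the law $P_X$ of $X$ is rotation invariant. Fix $\theta\in(0,1/2)$ and let
\[
\mathcal E=\{\|F_0(Y)-X\|^2\le(\tfrac12-\theta)\|X\|^2\}.
\]
On $\mathcal E$, the cosine of the angle between $X$ and $F_0(Y)$ is at least $a=\sqrt{1/2+\theta}$. For a unit vector $u$, the cone $\{v:\|v\|\le1,\ \ip{v,u}\ge a\|v\|\}$ lies in the ball of radius $1/(2a)$ about $u/(2a)$. Comparing volumes, $\mathcal E$ has probability at most $(2+4\theta)^{-K/2}$ under the product law $P_X\otimes\Nc(0,2I)$.

The true law of $(X,Y)$ has density $2^{K/2}\exp(\|Y\|^2/4-\|Y-X\|^2/2)$ relative to this product. Under the true law, the exponent has mean zero and variance $O(K)$. Hence
\[
\P(\mathcal E)\le O(K^{-1/2})+2^{K/2}e^{K^{3/4}}(2+4\theta)^{-K/2}=o(1),
\]
uniformly in $F_0$ and $q$. It follows that $\|F(Y)-X\|^2\ge(\frac12-\theta-o(1))K$ with probability $1-o(1)$. Average over the seed, choose a $U$ whose expected error is at least the average, and let $\theta\to0$ slowly.
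\end{proof}

\subsection{Proof of Theorem \ref{thm:vq}}
At first, suppose that every draw has a clean value sampled independently from $\mu$ and fresh noise. We remove this supposition at the end. The main step is to locate the center of a round set to an accuracy much finer than its radius, whatever the rest of $\mu$ may be.

\begin{lemma}\label{lem:propose}
Let $t$ exceed a sufficiently large absolute constant, with $e^t\ge K/\nu$ and $\rho^2\ge2T\nu/(\gamma\eps^2)$. If $S$ is $(t,\rho)$-round about $c$, then \textsc{Propose}$(t,\rho)$ returns a point within $4\eps\rho$ of $c$ with probability at least $e^{-t}/2$.
\end{lemma}

\begin{proof}
The assumptions give $K\le e^t$, $K\le e^t(\eps\rho)^2$ and $\|D\|^2\le e^t$. Given $(X,X')$, the $V_i$ satisfy the hypotheses of Lemma~\ref{lem:sub}, and $\Sigma=\E[V_1V_1^\top\mid X,X']\preceq DD^\top+2\gamma I$. Put
\[
\phi_s=\Gamma_sD^{\otimes s},\qquad G_s=\Gamma_s\Sigma^{\otimes s}\Gamma_s^\top .
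\]
These are the conditional mean and second moment of $\Gamma_s(V_1\otimes\dots\otimes V_s)$. Thus $\|\phi_s\|^2\le\|G_s\|_F$ and $\E[p_s^2\mid X,X']=\|G_s\|_F^2$. Below, expectations over a new pair treat the maps already learned as fixed, and $o(\cdot)$ refers to $t\to\infty$.

\emph{Step 1: an ideal run.} Call a pair \emph{tame at level $s$} if $\|G_s\|_F\le e^{10t-11s}$. Since $12\kappa=e^{-11}$, Lemma~\ref{lem:sub} shows that a pair that is not tame passes that level with probability at most $e^{-62t}$. In the ideal run, a pair is accepted at a level only if it both passes and is tame. The actual and ideal runs coincide except with probability $t(t+1)n_0e^{-62t}=o(e^{-t})$. We analyze the ideal run. Let $A_s$ indicate acceptance at levels $1,\dots,s$, with $A_0=1$, and put $A=A_t$.

\emph{Step 2: the ranks stay bounded.} Suppose $\Gamma_{s-1}$ has at most $e^{19t}$ rows. Given $(X,X')$, the training views are independent of the test views. Therefore
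\[
M_s:=\E\hat M_s=\E[A_{s-1}\psi_s\psi_s^\top],\qquad\psi_s=\phi_{s-1}\otimes D .
\]
Tameness gives $\tr M_s\le e^{11t}$. For a pair that is tame at level $s-1$,
\[
\E[\|f\|^2\mid X,X']=\tr G_{s-1}\cdot\tr\Sigma\le e^{19t/2}e^{10t}\cdot2e^t\le e^{21t}.
\]
So $\E\|\hat M_s-M_s\|_F^2\le e^{42t}/n_0$, and $\|\hat M_s-M_s\|\le e^{-8t}$ except with probability $e^{-2t}$. In that case $U_s$ has at most $e^{8t}\tr M_s\le e^{19t}$ rows, and
\begin{equation}\label{eq:kernel}
v^\top M_sv\le3e^{-8t}\|v\|^2\qquad\text{whenever }U_sv=0 .
\end{equation}
By induction, this holds at all levels with probability $1-o(1)$. Fix such an outcome of the learning phase.

\emph{Step 3: accepted differences are small in every direction.} Fix a unit $u$. Put $a_s=\ip{\Gamma_su^{\otimes s},\phi_s}$ and
\[
b_s=\ip{\Gamma_{s-1}u^{\otimes(s-1)}\otimes u,\ (I-U_s^\top U_s)\psi_s}.
\]
Then $a_0=1$ and $a_s=a_{s-1}\ip{u,D}-b_s$. By \eqref{eq:kernel}, $\E[Ab_s^2]\le3e^{-8t}$. If $\ip{u,D}\ge1$ and all $|b_s|\le1/(2t)$, the recursion gives $a_t\ge1/2$. But $A=1$ implies $a_t^2\le\|\phi_t\|^2\le e^{-t}$. Markov's inequality therefore gives
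\begin{equation}\label{eq:tail}
\P(A=1,\ \ip{u,D}\ge1)\le12t^3e^{-8t}\le e^{-7t}.
\end{equation}

\emph{Step 4: pairs from $S$ are accepted.} In this step, condition on $X,X'\in S$, and let $\tilde D$ be an independent copy of $D$. Both have norm at most $2/\eps$. By roundness, $|\ip{D,\tilde D}|\le4\gamma/\eps^2$ except with probability $4\gamma^{2t}$. Hence, for $k\le t$,
\[
\|\E(DD^\top)^{\otimes k}\|\le\|\E(DD^\top)^{\otimes k}\|_F=\big(\E\ip{D,\tilde D}^{2k}\big)^{1/2}\le3(4\gamma/\eps^2)^k .
\]
Expanding the tensor power gives $\|\E(DD^\top+2\gamma I)^{\otimes s}\|\le3(6\gamma/\eps^2)^s$. Thus $\E\tr G_s\le3e^{19t}(6\gamma/\eps^2)^s$. Also $\|G_s\|\le(6/\eps^2)^s$ for every such pair. Using $\|G_s\|_F^2\le\|G_s\|\tr G_s$,
\[
\E\|G_s\|_F^2\le3e^{19t}(36\gamma/\eps^4)^s=3e^{19t}(\kappa/24000)^{2s}.
\]
Apply Markov's inequality to every test and to every tameness condition:
\begin{equation}\label{eq:accept}
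\P(A=0\mid X,X'\in S)\le6e^{-t}\sum_{s=1}^t\binom m{2s}24000^{-2s}\le6e^{-t}e^{m/24000}=6e^{-t/2}.
\end{equation}

\emph{Step 5: the average.} Condition now only on $X'\in S$, which has probability at least $e^{-t}$. Let
\[
\mathcal G=\{x:\P(A=1\mid X=x,\ X'\in S)\ge e^{-3t}\}.
\]
If $\ip{X-c,u}>2\eps\rho$, then either $\ip{D,u}\ge1$ or $\ip{X'-c,u}>\gamma\rho$. By \eqref{eq:tail} and roundness, for every unit $u$,
\begin{equation}\label{eq:G}
\mu\{x\in\mathcal G:\ip{x-c,u}>2\eps\rho\}\le e^{3t}(e^{-6t}+\gamma^{2t})\le2e^{-3t}.
\end{equation}
The set $\mathcal G$ does not depend on the anchor, so \eqref{eq:G} applies even to directions that do.

Let $\mathcal F$ denote the anchor and its views. By \eqref{eq:accept}, the definition of $\mathcal G$ and Markov's inequality, with probability $1-o(1)$,
\[
\E[A\mid\mathcal F]\ge e^{-t}/2,\qquad\E[A\one_{X\notin\mathcal G}\mid\mathcal F]\le e^{-2t}.
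\]
For such an anchor, put $\bar x=\E[AX\mid\mathcal F]/\E[A\mid\mathcal F]$. By \eqref{eq:G}, every unit $u$ satisfies
\[
\ip{\bar x-c,u}\le2\eps\rho+2e^t\sqrt K\,(e^{-2t}+2e^{-3t})\le3\eps\rho .
\]
So $\|\bar x-c\|\le3\eps\rho$.

Given $\mathcal F$, the $n_0$ vectors $A(Y_T-\bar x)$ are i.i.d.\ and centered, with second moment at most $K+TK\nu\le2e^t(\eps\rho)^2$. By Chebyshev's inequality, with probability $1-o(1)$ at least a fraction $e^{-t}/4$ of the pairs is accepted, and the average of their views $Y_T$ is within $\eps\rho$ of $\bar x$. Clipping does not increase the distance to $c$. Together with Step 1, the success probability is at least $e^{-t}(1-o(1))\ge e^{-t}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vq}]
For large $A_\eps$, all degrees and radii in Section~\ref{sec:alg} satisfy the hypotheses of Lemma~\ref{lem:propose}. Fix an optimal codebook $\mathcal C\subset[0,1]^K$, a codeword $c_0$ and a radius $\rho$ of the grid. Let $\omega_l$ be the $\mu$-mass of the points of $B(c_0,\rho)$ that, after $l$ rounds, are farther than $(1+4\eps)\rho$ from every output.

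If $\omega_l\ge e^{-t_0}$, Lemma~\ref{lem:round} gives a round subset of these points with mass at least $e^{-t_*}$. By Lemma~\ref{lem:propose}, the next round covers this subset with conditional probability at least $e^{-t_*}/2$. The sequence $\omega_l$ is nonincreasing, so its final value $\omega$ satisfies
\[
1\ge\sum_l\E(\omega_l-\omega_{l+1})\ge e^{3t_*}\cdot\tfrac12e^{-2t_*}\,\P(\omega\ge e^{-t_0}).
\]
Hence $\E\omega\le3e^{-t_0}$. There are at most $2^R$ codewords and $O(L/\eps)$ radii. For large $A_\eps$, the total expected uncovered mass is therefore at most $\nu/K$.

For a patch at distance $d$ from $\mathcal C$, the smallest grid radius $\rho\ge d$ has $\rho^2\le(1+\eps)^2d^2+\rho_0^2$. Squared distances in the cube are at most $K$. Therefore
\[
\E\avg\dist(x_j,\Lc)^2\le(1+4\eps)^2\big((1+\eps)^2K\delta_R(x)+\rho_0^2\big)+\nu .
\]
We have $t_*=O_\eps(L)$, $\rho_0^2=O_\eps(\nu L)$ and $\ln|\Lc|=O_\eps(L)$. By Lemma~\ref{lem:nn}, the expected squared error on one further independent draw is at most
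\[
(1+O(\eps))K\delta_R(x)+O_\eps(\nu L).
\]

Each call to \textsc{Propose} uses $e^{O(t)}$ draws, matrices of size $e^{O(t)}$ and at most $2^m$ tests per pair. So the list is built in time $2^{O_\eps(L)}$ from at most $n_1=2^{O_\eps(L)}$ draws. Decoding takes time $O(n|\Lc|)$.

Finally, return to the single noisy image. Its expected average patch error is the expected error at one further uniform location. This location and the $n_1$ training locations are all distinct except with probability $(n_1+1)^2K/n$. When they are distinct, their noises are independent, and the experiment can be coupled exactly with the one above. The exceptional event adds at most $(n_1+1)^2K^2/n\le\nu$ to the patch error if $n\ge2^{C_\eps L}$ with $C_\eps$ large enough. Divide by $K$ and rescale $\eps$.
\end{proof}

\end{document}
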